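\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\Wd}{\operatorname{W}}
\newcommand{\Reg}{\operatorname{R}}
\newcommand{\Mis}{\operatorname{M}}
\newcommand{\loss}{\operatorname{loss}}
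\newcommand{\st}{\mathfrak{s}}

\title{Apple Tasting with One Adversarial Label:\\ VC Dimension and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{apple tasting}, an online classifier learns the correct label only in rounds where it predicts $1$. Against an unrestricted adversary, learning requires finite Littlestone dimension, which rules out thresholds and halfspaces. We show that this obstruction needs an adversary who controls the order of the examples of \emph{both} labels. Let the adversary choose the entire labeled stream, and then shuffle the instances of one label among their own positions. A class is then learnable if and only if its VC dimension $d$ is finite. The agnostic regret is $O(\sqrt{dT\log(eT/d)})$ under apple tasting feedback. Under full information it is $\Theta(\sqrt{dT})$, the same as for i.i.d.\ data. In the realizable setting, an apple tasting learner makes $O(\sqrt{dT})$ expected mistakes, which is optimal. We also determine the realizable rate of every class. It is $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$ when the negative examples are adversarial, and a fourth rate $\Theta(\log T)$ appears when the positive examples are.
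\end{abstract}

\section{Introduction}

A classifier that acts on its predictions often gets to check only some of them. A bank learns whether a borrower repays only if it grants the loan. A mail filter hears from its user only about the messages it delivers. Helmbold, Littlestone and Long \cite{HLL} called this model \emph{apple tasting}: in each of $T$ rounds the learner sees an instance and predicts a binary label, and the true label is revealed only if the prediction was $1$.

Raman, Subedi, Raman and Tewari \cite{RSRT} found the minimax rates of this problem against an adversary who chooses the whole stream. For a class $\Hcal$ of Littlestone dimension $\Ld(\Hcal)$, the agnostic regret is $\sqrt{\Ld(\Hcal)T}$ up to a factor $O(\sqrt{\log T})$. In the realizable setting the number of mistakes is $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$, according to a parameter they call the Effective width. The linear rate occurs whenever $\Ld(\Hcal)=\infty$. So for thresholds, halfspaces and every class that contains them, the theory says only that learning is impossible.

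The usual ways around this obstruction assume some randomness in \emph{all} the instances. That fits the applications poorly, since spam and fraudulent loan applications are designed by an opponent. However, the opponent does not write the legitimate mail. In these applications one label is adversarial and the other is not. We ask what can be learned in that situation.

We use a weak form of this assumption. The adversary chooses all $T$ instances and all $T$ labels. The instances carrying one designated label $b$ are then permuted uniformly at random among the positions that carry that label. Everything else stays where the adversary put it, and every mistake counts. We call this a \emph{one-sided adversary}. It covers, for example, legitimate mail drawn i.i.d.\ from an unknown distribution and interleaved with any fixed sequence of spam. Writing $d$ for the VC dimension of $\Hcal$, our results are as follows.

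\begin{itemize}
\item[(1)] A class is learnable against one-sided adversaries if and only if $d<\infty$. The agnostic minimax regret under apple tasting feedback lies between $\frac14\sqrt{dT}$ and $O(\sqrt{dT\ln(eT/d)})$. Under full information it is $\Theta(\sqrt{dT})$ for every class.
\item[(2)] In the realizable setting, an apple tasting learner makes $O(\sqrt{dT})$ expected mistakes, with no logarithmic factor. This is optimal in both $d$ and $T$. Under full information, $O(d\ln^4(eT/d))$ mistakes suffice.
\item[(3)] We classify the realizable apple tasting rate of every class. There are three possible rates when the negatives are adversarial, and four when the positives are. Thresholds, for instance, have rates $\Theta(\sqrt T)$ and $\Theta(\log T)$ respectively.
\item[(4)] Against a fully adaptive adversary, it is enough that the instances of one label be $\sigma$-smooth with respect to a known measure. The regret is then $O(\sqrt{dT\ln(eT/(d\sigma))})$ under apple tasting feedback.
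\end{itemize}

The upper bounds in terms of $d$ rest on one construction, which we call a \emph{sequential bracket}. It is a family of $(eT/d)^{O(d)}$ experts that see only the unlabeled instances and may abstain. For every hypothesis, some expert never contradicts it and seldom abstains in a shuffled round, although the experts are not told which rounds are shuffled. An abstention can then be replaced by the adversarial label, which is correct in all the other rounds. To build the experts, we measure a version space by the number of patterns it induces on a random subset of the past instances. For most shuffled instances, this measure is almost additive when the version space is split by the label of the instance. Near-additivity bounds the number of experts that are needed.

\subsection{Related Works}

Chase and Mehalel \cite{CM} showed that Littlestone classes admit deterministic apple tasting learners. Devale, Phillips and Ramaswami \cite{DPR} let the learner see all instances in advance and choose their order. They obtain rates in terms of the VC dimension and the centered star number of Hanneke \cite{Han}. In our model the learner neither sees the future nor controls the order.

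Under full information, the Littlestone dimension characterizes adversarial online classification \cite{Lit,BPS,ABD}. The VC dimension takes its place when the instances are i.i.d.\ \cite{LM,WHGS}, when the whole stream is in random order \cite{Ber}, and when every instance is smooth \cite{HRS,BDGR}. General constraints on the adversary are studied in \cite{RST,BK}. Our results show that the random-order and smoothness assumptions are needed for only one of the two labels. We have not found this model in the literature. A similar asymmetry between labels was studied in private learning by Bassily, Moran and Nandi \cite{BMN}. Ordinary brackets cannot replace our sequential ones, because bracketing numbers admit no bound in terms of the VC dimension \cite{vH}.

The closest techniques come from the injection model of Goel, Hanneke, Moran and Shetty \cite{GHMS}. There, correctly labeled adversarial points are inserted into an i.i.d.\ stream, and the learner may abstain on them for free. The idea of abstaining when both labels keep a shattering potential large is taken from their algorithm for a known distribution. Yu and Blanchard \cite{YB} handle unknown distributions by combining weak learners built from earlier instances. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY} improve these bounds with weighted shattering potentials, and their oblivious analysis needs only exchangeable clean data. Replacing abstentions by the adversarial label in these algorithms already gives sublinear mistakes in the realizable, full-information case of our problem. That black-box route cannot give a bound below $\sqrt T$, by a lower bound of Edelman and Goel \cite{EG}, whereas our bound in that case is polylogarithmic. The new ingredient here is a label-free family of experts whose size matches the Sauer--Shelah bound up to a constant in the exponent. It lets us handle arbitrary labels and apple tasting feedback, and it yields the optimal rates.

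\section{Preliminaries}

\subsection{Notation}

Let $\Hcal\subseteq\{0,1\}^{\Xcal}$ contain at least two hypotheses, and write $[n]=\{1,\dots,n\}$. For $V\subseteq\Hcal$, let $V^{x\to y}=\{h\in V:h(x)=y\}$. For a finite $S\subseteq\Xcal$, let $\Pi(V,S)$ be the number of distinct restrictions of members of $V$ to $S$. Thus $\Pi(V,\emptyset)=1$ when $V\ne\emptyset$. The letter $C$ denotes a universal constant that may change from line to line.

Unless stated otherwise, $d=\VC(\Hcal)$ is finite, $T\ge d$, and
\[
\Lambda=\ln(eT/d)\ge1 .
\]
We use the standard estimates
\begin{equation}\label{eq:sauer}
\sum_{i\le M}\binom Ti\le e^{M\Lambda}\quad\text{for real }M\ge d,
\qquad\qquad
\Pi(\Hcal,S)\le e^{d\Lambda}\quad\text{for }|S|\le T.
\end{equation}
The second is the Sauer--Shelah lemma. The first implies $T\le e^{d\Lambda}$.

\subsection{Apple Tasting against One-Sided Adversaries}

In round $t$ the learner $\Acal$ sees $x_t$ and makes a possibly random prediction $\hat y_t\in\{0,1\}$. Under \emph{full information} it then sees $y_t$. Under \emph{apple tasting} feedback it sees $y_t$ only if $\hat y_t=1$. The learner knows $\Hcal$ and $T$.

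\begin{definition}[Shuffle]
Let $z\in\Xcal^n$ and $I\subseteq[n]$. The \emph{$I$-shuffle} of $z$ is the random sequence $x_t=z_{\pi(t)}$, where $\pi$ is uniform among the permutations of $[n]$ that fix every element outside $I$.
\end{definition}

\begin{definition}[One-sided adversary]
A \emph{one-sided adversary with shuffled label $b\in\{0,1\}$} chooses $(z_1,y_1),\dots,(z_T,y_T)$. The learner is run on $(x_1,y_1),\dots,(x_T,y_T)$, where $x$ is the $I$-shuffle of $z$ for $I=\{t:y_t=b\}$.
\end{definition}

The quantity $\loss(h)=\sum_t\one\{h(x_t)\ne y_t\}$ does not depend on the shuffle. The regret of $\Acal$ is
\[
\Reg^b_{\Acal}(T,\Hcal)=\sup_{z,y}\Bigl(\E\sum_{t=1}^T\one\{\hat y_t\ne y_t\}-\min_{h\in\Hcal}\loss(h)\Bigr),
\]
where the expectation is over the shuffle and the learner's coins. Restricting the supremum to \emph{realizable} streams, those with $\min_h\loss(h)=0$, defines the expected number of mistakes $\Mis^b_{\Acal}(T,\Hcal)$. A class is \emph{learnable} if the relevant minimax value is $o(T)$.

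Call a random stream \emph{$b$-exchangeable} if shuffling its instances of label $b$ leaves its law unchanged. Such a stream is a mixture of one-sided adversaries. Our upper bounds therefore apply to it, and we may use it to prove lower bounds. Streams of i.i.d.\ examples and streams in uniformly random order are $b$-exchangeable for both values of $b$.

One-sided adversaries cannot be handled by empirical risk minimization, or by any rule that selects a hypothesis from $\Hcal$ before seeing $x_t$. To see this, let the instances be half-open subintervals of $[0,1)$, and let $h_\theta(x)=\one\{\theta\in x\}$. This class has VC dimension $2$. Let $x_0=[0,1)$, let $x_t$ be a uniformly random half of $x_{t-1}$, and let every label be $1$. The stream is realizable and trivially $0$-exchangeable. Yet any hypothesis chosen before round $t$ errs on $x_t$ with probability at least $1/2$.

\subsection{Combinatorial Dimensions}

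The VC dimension is the largest size of a set $S$ with $\Pi(\Hcal,S)=2^{|S|}$. We need two other configurations.

\begin{definition}[Combs and stars]
Let $u_1,\dots,u_n\in\Xcal$ and $h_0,\dots,h_n\in\Hcal$ satisfy $h_0(u_i)=0$ and $h_i(u_i)=1$ for all $i\in[n]$. They form a \emph{comb} of size $n$ if $h_i(u_j)=0$ whenever $j<i$. They form a \emph{star} of size $n$ if $h_i(u_j)=0$ whenever $j\neq i$.
\end{definition}

A comb is a shattered Apple Littlestone tree of width one in the sense of \cite{RSRT}. Their Effective width $\Wd(\Hcal)$ equals $1$ exactly when the combs of $\Hcal$ have bounded size, and we need nothing else from its definition. The \emph{centered star number} $\st(\Hcal)$ is the supremum of the sizes of stars \cite{Han}. Every shattered set gives a star, and every star is a comb. Hence
\[
\Wd(\Hcal)=1\ \Longrightarrow\ \st(\Hcal)<\infty\ \Longrightarrow\ \VC(\Hcal)<\infty .
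\]

\section{Sequential Brackets}

An \emph{expert} $f$ maps each finite sequence of instances to $\{0,1,\bot\}$. We write $f_t=f(x_1,\dots,x_t)$, and say that $f$ \emph{abstains} in round $t$ if $f_t=\bot$. It is \emph{sound} for $h$ on a sequence if $f_t\in\{h(x_t),\bot\}$ for all $t$.

\begin{definition}[Sequential bracket]
A finite set $\Fcal$ of experts is a \emph{sequential bracket} for $\Hcal$ with horizon $T$ and \emph{slack} $A$ if the following holds. For every $n\le T$, $z\in\Xcal^n$ and $I\subseteq[n]$, on the $I$-shuffle of $z$,
\[
\E\Bigl[\,\max_{h\in\Hcal}\ \min_{f\in\Fcal\text{ sound for }h}\ |\{t\in I:f_t=\bot\}|\,\Bigr]\le A .
\]
\end{definition}

The same family must work for every $z$ and $I$. Abstentions outside $I$ are not counted.

\begin{theorem}[Sequential brackets]\label{thm:bracket}
Every class of VC dimension $d$ has, for every horizon $T\ge d$,
\begin{enumerate}
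\item[(i)] a sequential bracket with $\ln|\Fcal|\le Cd\Lambda$ and slack $Cd\,(T/d)^{1/4}$;
\item[(ii)] a sequential bracket with $\ln|\Fcal|\le Cd\Lambda^3$ and slack $Cd\Lambda^4$.
\end{enumerate}
\end{theorem}

We use the theorem as follows. For $a\in\{0,1\}$, let $f^a$ be the expert $f$ with every abstention replaced by $a$. The \emph{completion} of $\Fcal$ is $\overline\Fcal=\{f^a:f\in\Fcal,\ a\in\{0,1\}\}$. Against a one-sided adversary, every label outside $I$ equals $1-b$. So if $f$ is sound for $h$, then $f^{1-b}$ errs only where $h$ errs or where $f$ abstains in $I$. Therefore
\begin{equation}\label{eq:completion}
\E\min_{g\in\overline\Fcal}\loss(g)\le\min_{h\in\Hcal}\loss(h)+A,
\end{equation}
where $\loss(g)=\sum_t\one\{g_t\neq y_t\}$. The rest of this section proves Theorem~\ref{thm:bracket}.

\subsection{From Volumes to Experts}

A \emph{volume with bound $\Phi$} is a function $\varphi$ on subsets of $\Hcal$ with $\varphi(\emptyset)=0$ and $1\le\varphi(V)\le\Phi$ for $V\ne\emptyset$. Fix $\eta\in(0,1/3]$. An instance $x$ is \emph{ambiguous} for a nonempty $V$ if
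\[
\varphi(V^{x\to0})+\varphi(V^{x\to1})>(1+\eta)\,\varphi(V).
\]
Algorithm~\ref{alg:branch} guesses the label of each instance that is not ambiguous. It records a guess only when doing so reduces the volume noticeably. Our experts will follow all of its possible runs.

\begin{algorithm}[ht]
\caption{Branching procedure for a volume $\varphi$}\label{alg:branch}
\DontPrintSemicolon
$V_1=\Hcal$\;
\For{$t=1,\dots,T$}{
Receive $x_t$ and set $V_{t+1}=V_t$.\;
\eIf{$x_t$ is ambiguous for $V_t$}{Output $\bot$.\;}{
Guess a label $y$ with $V_t^{x_t\to y}\ne\emptyset$, and output $y$.\;
If $\varphi(V_t^{x_t\to y})\le(1-\eta)\varphi(V_t)$, set $V_{t+1}=V_t^{x_t\to y}$.\;}
}
\end{algorithm}

\begin{lemma}\label{lem:experts}
For every integer $r\ge2$ there are at most $\Phi^r\exp(T(2\eta)^r)$ experts with the following properties on every sequence of length at most $T$.
\begin{enumerate}
\item[(i)] Every $h\in\Hcal$ has a sound expert.
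\item[(ii)] In round $t$, each expert holds a nonempty set $V_t$ that is determined by $x_1,\dots,x_{t-1}$. This set is obtained from $\Hcal$ by fixing the labels of at most $(\ln\Phi)/\eta$ of those instances. The expert abstains only if $x_t$ is ambiguous for $V_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The run of Algorithm~\ref{alg:branch} that always guesses $h(x_t)$ keeps $h\in V_t$, so it is a legal run and is sound for $h$. In any run, each update multiplies the volume by at most $1-\eta$, and the volume stays in $[1,\Phi]$. There are thus at most $(\ln\Phi)/\eta$ updates. It remains to assign experts to runs in an online manner.

Let $\gamma=(2\eta)^r$. Suppose $x$ is not ambiguous for $V$, and let $V'_y$ be the state after guessing $y$, with $V'_y=\emptyset$ if that guess is illegal. We claim that
\begin{equation}\label{eq:split}
\varphi(V'_0)^r+\varphi(V'_1)^r\le(1+\gamma)\varphi(V)^r .
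\end{equation}
Put $a_y=\varphi(V^{x\to y})/\varphi(V)$, so that $a_0+a_1\le1+\eta$. If both ratios are at most $1-\eta$, then
\[
a_0^r+a_1^r\le(1-\eta)^{r-1}(1+\eta)\le1.
\]
Otherwise, say, $a_0>1-\eta$, and hence $a_1<2\eta\le1-\eta$. Then $V'_0=V$ and $V'_1=V^{x\to1}$, and \eqref{eq:split} again holds.

Define $N_t(V)=\lfloor\varphi(V)^r(1+\gamma)^{T-t+1}\rfloor$, which is at least $1$ for nonempty $V$ and $t\le T+1$. Start with $N_1(\Hcal)$ numbered experts. We maintain that, before round $t$, each run with state $V$ is followed by its own group of $N_t(V)$ experts.

If $x_t$ is ambiguous for $V$, the first $N_{t+1}(V)$ members of the group abstain and continue. Otherwise \eqref{eq:split} gives $N_{t+1}(V'_0)+N_{t+1}(V'_1)\le N_t(V)$. The first $N_{t+1}(V'_0)$ members then follow the guess $0$, and the next $N_{t+1}(V'_1)$ follow the guess $1$. Experts that are left over output $0$ from then on and hold the set $\Hcal$. These assignments depend only on the instances seen so far, and every run is followed to the end by some expert.
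\end{proof}

\subsection{Volumes from Unlabeled Instances}

Any distribution over finite sets $S\subseteq\Xcal$ of bounded size defines a volume by
\begin{equation}\label{eq:volume}
\varphi(V)=\exp\bigl(\E_S\ln\Pi(V,S)\bigr)\qquad(V\ne\emptyset).
\end{equation}
For nonempty $V$, let
\[
c(V,S,x)=\frac{\Pi(V,S\cup\{x\})}{\Pi(V,S)}-1\in[0,1].
\]
Jensen's inequality gives $\varphi(V^{x\to y})/\varphi(V)\le\E_S[\Pi(V^{x\to y},S)/\Pi(V,S)]$. Also,
\[
\Pi(V^{x\to0},S)+\Pi(V^{x\to1},S)=\Pi(V,S\cup\{x\}).
\]
Consequently,
\begin{equation}\label{eq:ambiguous}
x\text{ is ambiguous for }V\quad\Longrightarrow\quad\E_S\,c(V,S,x)>\eta .
\end{equation}

Given $x_1,\dots,x_n$ with $n\le T$, draw independent uniform \emph{priorities} $U_1,\dots,U_n\in[0,1]$, and let $S(u)=\{x_s:s\le n,\ U_s<u\}$. Let $\varphi_n$ be the volume \eqref{eq:volume} for the random set $S(u)$, where $u$ is independent and uniform on $[0,1/4]$. The priorities and $u$ are averaged out, so $\varphi_n$ is a deterministic function of $x_1,\dots,x_n$. By \eqref{eq:sauer}, it has bound $\Phi=e^{d\Lambda}$.

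The next lemma is the main step. It shows that $\varphi_n$ remains useful until the number of shuffled rounds has grown by a factor $K$, however many unshuffled instances are mixed in.

\begin{lemma}\label{lem:epoch}
Let $x$ be the $I$-shuffle of $z\in\Xcal^T$, and let $n\le n'\le T$. Suppose that $m=|I\cap[n]|\ge1$ and $m'=|I\cap[n']|\le Km$. Run the experts of Lemma~\ref{lem:experts} for the volume $\varphi_n$ on $x_{n+1},\dots,x_{n'}$, and let $N$ be a fixed bound on their number. Then
\[
\E\max_f|\{t\in I:\ n<t\le n',\ f\text{ abstains on }x_t\}|\le\ln N+\frac{72Kd\Lambda^3}{\eta^2}.
\]
\end{lemma}

\begin{proof}
Let $P=I\cap[n]$ and $F=(I\cap[n'])\setminus P$. Condition throughout on $\pi(t)$ for all $t>n'$. The positions in $P\cup F$ then receive a fixed set of $m'$ indices in uniformly random order.

Let $\Vcal$ be the family of nonempty sets obtained from $\Hcal$ by fixing the labels of at most $d\Lambda/\eta$ of the instances $z_1,\dots,z_T$. This family is not random, and it contains every state of every expert. A member is specified by a set of indices together with a pattern of $\Hcal$ on $z$. So \eqref{eq:sauer} gives
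\[
\ln|\Vcal|\le d\Lambda^2/\eta+d\Lambda .
\]

\emph{Step 1: an exponential moment.} For $V\in\Vcal$, define
\[
G(V)=\frac1{2m'}\sum_{i\in P}\sum_{t\in F}\E_U\,c(V,S(U_i),x_t),
\]
where $\E_U$ averages over the priorities only. We claim that $\E e^{G(V)}\le e^{d\Lambda}$.

Fix distinct priorities, and reveal $\pi(i)$ for $i\in P$ in order of increasing priority. Just before $\pi(i)$ is revealed, the set $S(U_i)$ is known. Let $X_i=c(V,S(U_i),x_i)$, and let $\mu_i$ be its conditional mean at that moment. The index $\pi(i)$ is uniform among the unrevealed indices. There are at most $m'$ of these, and they include all of $\pi(F)$. Hence
\[
\mu_i\ge\frac1{m'}\sum_{t\in F}c(V,S(U_i),x_t).
\]
Since $1/(1+X)\le1-X/2$ on $[0,1]$, the conditional mean of $e^{\mu_i/2}/(1+X_i)$ is at most $1$. Thus
\[
\E\prod_{i\in P}\frac{e^{\mu_i/2}}{1+X_i}\le1 .
\]
If $U_i<U_{i'}$, then $S(U_i)\cup\{x_i\}\subseteq S(U_{i'})$. Telescoping therefore gives
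\[
\prod_{i\in P}(1+X_i)\le\Pi(V,\{x_1,\dots,x_n\})\le e^{d\Lambda}.
\]
It follows that $\E\exp(\frac12\sum_i\mu_i)\le e^{d\Lambda}$. Averaging over the priorities and applying Jensen's inequality proves the claim. As $\eta\le1/3$, we conclude that
\begin{equation}\label{eq:maxG}
\E\max_{V\in\Vcal}G(V)\le\ln\sum_{V\in\Vcal}\E e^{G(V)}\le\frac{d\Lambda^2}{\eta}+2d\Lambda\le\frac{2d\Lambda^2}\eta .
\end{equation}

\emph{Step 2: few future instances are ambiguous.} Fix the sequence, a set $V\in\Vcal$ and an instance $w$. For $i\in P$, let $S_{-i}(u)$ be defined like $S(u)$ but without position $i$. Conditioning on $U_i$ gives
\[
\E_U\,c(V,S(U_i),w)=\int_0^1\E_U\,c(V,S_{-i}(u),w)\,du\ge\int_0^{1/4}\E_U\bigl[\one\{U_i\ge u\}\,c(V,S(u),w)\bigr]du .
\]
For $u\le1/4$, the count $Y(u)=|\{i\in P:U_i\ge u\}|$ has mean at least $3m/4$ and variance at most $3m/16$. By Chebyshev's inequality, $\Prob(Y(u)<m/2)\le3/m$. Since $c\le1$,
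\[
\E_U\,c(V,S(u),w)\le\frac3m+\frac2m\,\E_U\bigl[Y(u)\,c(V,S(u),w)\bigr].
\]
Average over $u\in[0,1/4]$ and combine the last two displays. For the random set $S$ that defines $\varphi_n$, we get
\[
\E_S\,c(V,S,w)\le\frac3m+\frac8m\sum_{i\in P}\E_U\,c(V,S(U_i),w).
\]
Summing over $w=x_t$ for $t\in F$, and using $m'\le Km$, gives
\[
\sum_{t\in F}\E_S\,c(V,S,x_t)\le K\bigl(3+16G(V)\bigr).
\]
Let $B=\max_{V\in\Vcal}|\{t\in F:x_t\text{ is ambiguous for }V\}|$. By \eqref{eq:ambiguous} and \eqref{eq:maxG},
\[
\E B\le\frac K\eta\Bigl(3+\frac{32d\Lambda^2}\eta\Bigr)\le\frac{35Kd\Lambda^2}{\eta^2}.
\]

\emph{Step 3: few abstentions.} Now condition also on $\pi(i)$ for all $i\in P$. This fixes the volume and the experts. It also fixes $B$, which does not depend on the order within $F$. Reveal the remaining values of $\pi$ in time order.

Consider a round of $F$ at which $j$ indices remain. The state of an expert is already determined and lies in $\Vcal$. So the expert abstains with conditional probability at most $q_j=\min\{1,B/j\}$. We have $\sum_{j\le T}q_j\le d+B\Lambda$. Since $1+(e-1)q\le e^{2q}$, the number $Z_f$ of abstentions of $f$ in $F$ satisfies $\E e^{Z_f}\le e^{2(d+B\Lambda)}$. Hence the conditional expectation of $\max_fZ_f$ is at most $\ln N+2d+2B\Lambda$. The bound on $\E B$ completes the proof.
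\end{proof}

\subsection{Proof of Theorem \ref{thm:bracket}}

A shorter sequence can be padded with unshuffled instances, so assume its length is $T$. Fix an integer $r\ge2$, and set
\[
K=\lceil(T/d)^{1/r}\rceil,\qquad\eta=\frac1{3K},\qquad N=\lfloor e^{(r+1)d\Lambda}\rfloor .
\]
Since $T(2\eta)^r\le d$, Lemma~\ref{lem:experts} gives at most $N$ experts for each volume $\varphi_n$. Index them by $[N]$, with repetitions if necessary.

An expert of $\Fcal$ is specified by breakpoints $1\le n_0\le n_1\le\dots\le n_r=T$ and indices $j_1,\dots,j_r\in[N]$. It abstains in the first $n_0$ rounds. In the epoch $n_{k-1}<t\le n_k$, it follows expert $j_k$ for the volume $\varphi_{n_{k-1}}$, started afresh. Thus $|\Fcal|\le(TN)^r$, and
\[
\ln|\Fcal|\le r(r+2)d\Lambda .
\]

Given $I$ and $k<r$, let $n_k$ be the $(dK^k)$-th smallest element of $I$, or $T$ if there is none. The first $n_0$ rounds contain at most $d$ elements of $I$. Every nonempty epoch satisfies the hypothesis of Lemma~\ref{lem:epoch}; for the last epoch this uses $dK^r\ge T$. For each $h$, choose in each epoch an index that is sound for $h$. By Lemma~\ref{lem:epoch}, the family $\Fcal$ has slack
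\[
d+r\bigl((r+1)d\Lambda+648K^3d\Lambda^3\bigr).
\]
For (i), take $r=16$. Then $K^3\Lambda^3\le8(T/d)^{3/16}\Lambda^3\le C(T/d)^{1/4}$. For (ii), take $r=\lceil\Lambda\rceil+1$, so that $K\le3$. \qed

\section{Realizable Learnability}

\begin{theorem}[Realizable Learnability]\label{thm:real}
Let $1\le d\le T$.
\begin{enumerate}
\item[(i)] Every class of VC dimension $d$ has an apple tasting learner with $\Mis^b_{\Acal}(T,\Hcal)\le C\sqrt{dT}$ for both values of $b$.
\item[(ii)] For some class of VC dimension $d$, every apple tasting learner has $\Mis^b_{\Acal}(T,\Hcal)\ge\sqrt{dT}/16$ for both values of $b$.
\item[(iii)] Every class of VC dimension $d$ has a full-information learner with $\Mis^b_{\Acal}(T,\Hcal)\le Cd\Lambda^4$ for both values of $b$.
\end{enumerate}
\end{theorem}

These learners do not need to know which label is shuffled. The best rate for an individual class can, however, depend on that label.

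\begin{corollary}[Classification of realizable rates]\label{cor:rates}
For every class $\Hcal$, under apple tasting feedback, $\inf_{\Acal}\Mis^b_{\Acal}(T,\Hcal)$ has the following order as $T\to\infty$. The constants may depend on $\Hcal$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Adversarial positives $(b=0)$ & Adversarial negatives $(b=1)$\\\hline
$\Wd(\Hcal)=1$ & $\Theta(1)$ & $\Theta(1)$\\
$\Wd(\Hcal)>1,\ \st(\Hcal)<\infty$ & $\Theta(\log T)$ & $\Theta(\sqrt T)$\\
$\st(\Hcal)=\infty,\ \VC(\Hcal)<\infty$ & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
$\VC(\Hcal)=\infty$ & $\Theta(T)$ & $\Theta(T)$
\end{tabular}
\end{center}
\end{corollary}

Thresholds on the line belong to the second row. Halfspaces in dimension at least two belong to the third, because points on a circle form a star. Both classes have rate $\Theta(T)$ against an unrestricted adversary.

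\subsection{Upper Bounds in the Realizable Setting}

For Theorem~\ref{thm:real}(iii), run Weighted Majority on the completion of the bracket in Theorem~\ref{thm:bracket}(ii). With $N$ experts, the best of which makes $a$ mistakes, it makes at most $3(a+\log_2N)$ mistakes \cite{LW}. The bound then follows from \eqref{eq:completion}.

For part (i) we use an unbalanced vote with random tasting, following the approach of \cite{HLL} to finite classes. Each missed positive that is discovered shrinks the total weight by a power of $T/d$. This cancels the factor $\Lambda$ in $\ln|\Fcal|$.

\begin{algorithm}[ht]
\caption{Realizable apple tasting against a one-sided adversary}\label{alg:real}
\DontPrintSemicolon
\KwIn{The completion $\overline\Fcal$ of the bracket in Theorem~\ref{thm:bracket}(i), and $\rho=(T/d)^{1/8}$}
Give every expert weight $1$.\;
\For{$t=1,\dots,T$}{
Receive $x_t$. Let $q_t$ be the fraction of the weight on experts that output $1$.\;
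\eIf{$q_t\ge1/\rho$}{
Predict $1$. If $y_t=0$, multiply the weights of experts that output $1$ by $1-\rho^{-2}$.\;}{
Predict $1$ with probability $\rho^{-4}$, and $0$ otherwise.\;
If $\hat y_t=y_t=1$, multiply the weights of experts that output $0$ by $1/\rho$.\;}
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:real}(i)]
Note that $\sqrt{dT}=d\rho^4$. If $\rho<4$, then $T\le4^4\sqrt{dT}$ and there is nothing to prove. So assume $\rho\ge4$, and run Algorithm~\ref{alg:real}.

Let $g\in\overline\Fcal$ be an expert with the fewest mistakes, and let $a$ be their number. Both are determined by the shuffle, and \eqref{eq:completion} gives $\E a\le Cd\rho^2$. Define the following counts.
\begin{itemize}
\item $P$ is the number of rounds with $q_t\ge1/\rho$ and $y_t=0$.
\item $Q$ is the number of rounds with $q_t<1/\rho$ and $y_t=1$.
\item $Q'$ is the number of rounds counted by $Q$ in which $\hat y_t=1$.
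\item $a'$ is the number of rounds counted by $Q'$ in which $g$ errs.
\end{itemize}
Each round uses a fresh coin, so $\E Q'=\rho^{-4}\E Q$ and $\E a'\le\rho^{-4}\E a$. The learner's expected number of mistakes is at most $\E P+\E Q+\rho^{-4}T$.

A round counted by $P$ multiplies the total weight by at most $1-\rho^{-3}$. A round counted by $Q'$ multiplies it by at most $2/\rho$. The final weight of $g$ is at least $(1-\rho^{-2})^a\rho^{-a'}$. Taking logarithms,
\[
\rho^{-3}P+Q'\ln(\rho/2)\le\ln|\overline\Fcal|+2\rho^{-2}a+a'\ln\rho .
\]
Since $\Lambda=1+8\ln\rho$, the right side has expectation at most $Cd\ln\rho$. As $\ln(\rho/2)\ge\frac12\ln\rho$, we obtain $\E P\le Cd\rho^3\ln\rho\le Cd\rho^4$ and $\E Q\le Cd\rho^4$. Finally, $\rho^{-4}T=d\rho^4$.
\end{proof}

The logarithmic rate comes from a standard leave-one-out argument.

\begin{lemma}\label{lem:star}
There is an apple tasting learner with $\Mis^0_{\Acal}(T,\Hcal)\le\st(\Hcal)(1+\ln T)$.
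\end{lemma}

\begin{proof}
Predict $1$ exactly when some $h\in\Hcal$ has $h(x_t)=1$ and vanishes on all earlier negative instances. If $y_t=1$, the target is such a hypothesis. So there are no false negatives, and the learner knows every past label.

Among the first $j$ negative examples, call one \emph{essential} if some $h\in\Hcal$ equals $1$ on it and $0$ on the other $j-1$. The essential examples form a star with the target as $h_0$, so there are at most $\st(\Hcal)$ of them. The learner errs on the $j$-th negative example only if that example is essential. By the symmetry of the shuffle, this has probability at most $\st(\Hcal)/j$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Lower Bounds in the Realizable Setting}

We say that the learner \emph{tastes} an instance when it predicts $1$ on it.

\begin{lemma}\label{lem:groups}
Let $1\le k\le T$ and $m=2\lceil\sqrt{T/k}\rceil$. Suppose there are $k$ disjoint groups of $m$ instances on which $\Hcal$ realizes every pattern with exactly one positive in each group. Then every apple tasting learner has $\Mis^b_{\Acal}(T,\Hcal)\ge\sqrt{kT}/16$ for both values of $b$.
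\end{lemma}

\begin{proof}
Choose the positive of each group independently and uniformly, and draw the instances i.i.d.\ uniformly from the $km$ points. The stream is realizable and $b$-exchangeable.

Fix a group. Call a round \emph{active} if, before it, the learner has tasted fewer than $m/2$ distinct points of the group and none of them was positive. In an active round, the positive is conditionally uniform among the $j\ge2$ untasted points. One of these is presented with probability $j/(km)$, and either prediction on it is wrong with probability at least $1/j$. So each active round contributes at least $1/(km)$ expected mistakes on this group.

Now fix the instances, the learner's coins and the other groups, and run the learner with this whole group labeled $0$. With probability at least $1/2$, the true positive is not among the first $m/2$ distinct points of the group tasted in that run. In that event the real run either has $T$ active rounds or makes $m/2$ false positives on the group. One of these two outcomes has probability at least $1/4$. The expected number of mistakes on the group is therefore at least
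\[
\min\Bigl\{\frac T{4km},\frac m8\Bigr\}\ge\frac1{16}\sqrt{T/k}.
\]
Summing over the groups proves the lemma.
\end{proof}

Theorem~\ref{thm:real}(ii) follows by taking $k=d$ and the indicators of all subsets of $\mathbb N$ of size at most $d$.

\begin{lemma}\label{lem:comb}
Suppose $\Wd(\Hcal)>1$. Then every apple tasting learner has $\Mis^1_{\Acal}(T,\Hcal)\ge\lfloor\sqrt T\rfloor/2$. If also $\st(\Hcal)<\infty$, then $\Mis^0_{\Acal}(T,\Hcal)\ge\frac12\ln(1+T/2)$, even under full information.
\end{lemma}

\begin{proof}
The first bound is the block argument of \cite{RSRT} at width one. Take a comb of size $n=\lfloor\sqrt T\rfloor$. Present $n$ copies of each of $u_1,\dots,u_n$ in turn, pad with $u_n$, and label everything $0$. If every block is tasted with probability at least $1/2$, the learner makes at least $n/2$ expected mistakes.

Otherwise some block $i$ goes untasted with probability more than $1/2$. Replace the stream from that block onward by copies of $(u_i,1)$. The new stream is realized by $h_i$, and shuffling its positives changes nothing. The two runs agree until the learner tastes $u_i$. So with probability more than $1/2$ it makes $n$ mistakes.

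For the second bound, take a large comb and color each pair $i<j$ by $h_i(u_j)$. A monochromatic set of color $0$ is a star, so its size is bounded. By Ramsey's theorem there is a set of color $1$ and size $T$. After renumbering, $\Hcal$ realizes on $u_1,\dots,u_T$ all the patterns $u_j\mapsto\one\{j>\theta\}$ with $\theta\in\{0,\dots,T\}$.

Choose $\theta$ uniformly, and present the points in an independent uniformly random order. The label of $x_t$ is undetermined by the past exactly when no earlier point lies between $x_t$ and the threshold. The threshold and the first $t$ points are in uniformly random relative order, so this has probability $2/(t+1)$. Suppose it happens and $G\ge2$ thresholds are consistent with the past. Then $\theta$ is uniform among them, and $x_t$ is uniform among the $G-1$ undetermined points. The conditional probability of a mistake is at least
\[
\frac1{G-1}\sum_{j=1}^{G-1}\frac{\min\{j,G-j\}}G=\frac{\lfloor G^2/4\rfloor}{G(G-1)}\ge\frac14 .
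\]
The expected number of mistakes is thus at least $\sum_{t=1}^T\frac1{2(t+1)}\ge\frac12\ln(1+T/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In the first row, the mistakes of the learner of Lemma~\ref{lem:star} form a comb on any realizable stream, so their number is bounded, as in \cite{RSRT}. A lower bound of $1/2$ follows by repeating one instance on which two hypotheses disagree. The second row follows from Lemmas~\ref{lem:star} and~\ref{lem:comb} and Theorem~\ref{thm:real}(i). The third follows from Theorem~\ref{thm:real}(i) and Lemma~\ref{lem:groups} with $k=1$. For the fourth, present a shattered set of size $T$ in random order with independent fair labels. Every learner then makes $T/2$ expected mistakes, even under full information.
\end{proof}

\section{Agnostic Learnability}

We now allow arbitrary labels. In particular, the adversary may copy instances of the shuffled label and present them with the opposite label.

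\begin{theorem}[Agnostic Learnability]\label{thm:agn}
Let $\Hcal$ have VC dimension $d\le T$, and let $b\in\{0,1\}$. Under apple tasting feedback,
\[
\tfrac14\sqrt{dT}\le\inf_{\Acal}\Reg^b_{\Acal}(T,\Hcal)\le C\sqrt{dT\ln(eT/d)} .
\]
Under full information,
\[
\tfrac14\sqrt{dT}\le\inf_{\Acal}\Reg^b_{\Acal}(T,\Hcal)\le C\sqrt{dT} .
\]
The learners that attain the upper bounds do not depend on $b$.
\end{theorem}

Together with the last case in the proof of Corollary~\ref{cor:rates}, this shows that finite VC dimension characterizes learnability against one-sided adversaries under both kinds of feedback.

\subsection{Proof of Theorem \ref{thm:agn}}

For any fixed labels and any fixed advice from $N$ binary experts, the algorithm EXP4.AT of \cite{RSRT} has expected regret at most $3\sqrt{T\ln N}$ under apple tasting feedback. Run it on the completion of the bracket in Theorem~\ref{thm:bracket}(i). Conditioning on the shuffle fixes the advice. By \eqref{eq:completion}, the regret against $\Hcal$ is at most
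\[
3\sqrt{T\ln(2|\Fcal|)}+Cd(T/d)^{1/4}\le C\sqrt{dT\Lambda}.
\]

For the lower bound, draw the instances i.i.d.\ uniformly from a shattered set of size $d$, with independent fair labels. Every learner makes $T/2$ expected mistakes. Let $D_i$ be the number of positive occurrences of the $i$-th point minus the number of negative ones. The best hypothesis makes $T/2-\frac12\sum_i|D_i|$ mistakes. With $\nu=T/d\ge1$, we have $\E D_i^2=\nu$ and $\E D_i^4\le4\nu^2$. H\"older's inequality gives $\E|D_i|\ge\sqrt\nu/2$, so the regret is at least $\sqrt{dT}/4$.

The full-information upper bound chains brackets over many scales. A difficulty is that a completed expert may be far from the hypothesis for which it is sound. But it is then also much more accurate than that hypothesis, and this gain pays for the distance. The proof is in Appendix~\ref{app:chain}.

\subsection{Adaptive Adversaries}

The same method applies to two kinds of adaptive adversary. Here the expected regret means $\E[\sum_t\one\{\hat y_t\ne y_t\}-\min_h\loss(h)]$.

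\begin{theorem}[Adaptive adversaries]\label{thm:adaptive}
Let $\Hcal$ have VC dimension $d\le T$. The following bounds on the expected regret are attainable under apple tasting feedback.
\begin{enumerate}
\item[(i)] Suppose the instances are the $I$-shuffle of a fixed sequence, for an unknown set $I$. Suppose each label $y_t$ is chosen after seeing $x_1,\dots,x_t$ and the earlier predictions. Let $k=\min_a|\{t\notin I:y_t=a\}|$. Then the regret is at most $C\sqrt{dT\Lambda}+\E k$.
\item[(ii)] Let a probability measure $\mu$ on $\Xcal$ and a number $\sigma\in(0,1]$ be known. Suppose that in each round the adversary, knowing the whole history, draws $(x_t,y_t)$ from a law that satisfies
\[
\Prob(y_t=b,\ x_t\in S\mid\text{history})\le\mu(S)/\sigma\qquad\text{for all measurable }S .
\]
Then the regret is at most $C\sqrt{dT\ln(eT/(d\sigma))}$.
\end{enumerate}
\end{theorem}

In (ii) we assume that the pattern counts $\Pi$ are measurable functions of the instances involved, which is automatic for countable $\Xcal$. The proof is in Appendix~\ref{app:adaptive}.

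Part (i) with $I=[T]$ contains the setting of i.i.d.\ instances and adversarial labels. It also shows that each exception to one-sidedness costs at most one extra mistake. This is tight up to a constant: for thresholds and $I=\emptyset$, a random binary search of length $k$, followed by copies of its last example, forces regret $k/2$. Part (ii) extends smoothed online classification \cite{HRS,BDGR} to streams in which the instances of one label are unconstrained.

\section{Discussion and Open Questions}

The gap between the Littlestone and VC dimensions disappears once the examples of a single label arrive in random order. Under this assumption, the $\sqrt T$ guarantees of apple tasting extend to every VC class.

Our results have three limitations. The agnostic apple tasting bounds differ by a factor of order $\sqrt{\ln(eT/d)}$, which we do not close. When the adversary chooses instances adaptively, we need a known reference measure. Finally, our learners enumerate large families of experts and are not efficient. We end with two questions.

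\medskip
\noindent\textbf{Question 1.} Can regret $\widetilde O(\sqrt{dT})$ against one-sided adversaries be attained with polynomially many calls to an empirical risk minimization oracle?

\medskip
Such a learner would have to be improper, by the example in Section 2.2. The second question concerns the gap between Theorem~\ref{thm:real}(iii) and the logarithmic lower bound of Lemma~\ref{lem:comb}.

\medskip
\noindent\textbf{Question 2.} Under full information, do $O(d\ln(eT/d))$ expected mistakes suffice against realizable one-sided adversaries, as they do for i.i.d.\ data?

\appendix

\section{Proof of the Full-Information Upper Bound in Theorem \ref{thm:agn}}\label{app:chain}

Fix a one-sided adversary and a hypothesis $h$ of minimum loss. Let $J$ be the largest integer with $d4^J\le T$. We first build small families of experts by subsampling, in the spirit of the fractional covers of \cite{ABD}.

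\begin{lemma}\label{lem:subsample}
For each $0\le j\le J$, the learner can draw a random set $\Gcal_j$ of binary experts, with $\ln|\Gcal_j|\le Cd(j+1)$, that has the following property. There are a random $g^j\in\Gcal_j$ and a random $B_j\subseteq[T]$ such that $\E|B_j|\le CT2^{-j}$ and $g^j_t\in\{h(x_t),y_t\}$ for all $t\notin B_j$.
\end{lemma}

\begin{proof}
Let $p=d4^j/T$ and $T_j=2d4^j$. Let $\Fcal$ be the bracket of Theorem~\ref{thm:bracket}(i) with horizon $T_j$. It has $\ln|\Fcal|\le Cd(j+1)$ and slack $A\le Cd2^{j/2}$.

Draw independent Bernoulli$(p)$ coins $\xi_1,\dots,\xi_T$. Call round $t$ \emph{open} if $\sum_{s<t}\xi_s<T_j$, and \emph{sampled} if it is open and $\xi_t=1$. For $f\in\Fcal$, define an expert $\tilde f$ as follows. In an open round $t$, it applies $f$ to the earlier sampled instances followed by $x_t$. In every other round it abstains. Let $\Gcal_j$ be the completion of $\{\tilde f:f\in\Fcal\}$.

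Let $Z_t(f)$ indicate that round $t$ is open and that either $\tilde f_t=1-h(x_t)$, or $\tilde f_t=\bot$ and $t\in I$. Given the coins and the values of $\pi$ in the unsampled rounds, the sampled instances are a shuffle of a fixed sequence of length at most $T_j$. So there is a random $f^\star\in\Fcal$ with
\[
\E\sum_t\xi_tZ_t(f^\star)\le A .
\]

Now condition instead on the whole shuffle. For fixed $f$, the indicator $Z_t(f)$ depends only on the coins before round $t$. Since $\E e^{-\xi_t}\le e^{-p/2}$, we have
\[
\E\exp\Bigl(\sum_t(p/2-\xi_t)Z_t(f)\Bigr)\le1 .
\]
Hence $\E\max_f\sum_t(p/2-\xi_t)Z_t(f)\le\ln|\Fcal|$, and therefore
\[
\E\sum_tZ_t(f^\star)\le\frac2p\bigl(A+\ln|\Fcal|\bigr)\le CT4^{-j}\bigl(2^{j/2}+j+1\bigr)\le CT2^{-j}.
\]
By Chebyshev's inequality, $\Prob(\sum_t\xi_t\ge2pT)\le1/(pT)$. So the expected number of rounds that are not open is at most $1/p\le T4^{-j}$.

Let $B_j$ consist of these rounds and the rounds with $Z_t(f^\star)=1$. Let $g^j$ be $\tilde f^\star$ with its abstentions replaced by $1-b$. Outside $B_j$, either $g^j_t=h(x_t)$, or $t\notin I$ and $g^j_t=1-b=y_t$.
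\end{proof}

\paragraph{The learner.} We aggregate the increments between consecutive levels, as in \cite{GG}, using the update of \cite{CMS}. Let $\Gcal_{-1}=\{g^{-1}\}$ consist of the constant-zero expert. For $0\le j\le J$, put
\[
\Dcal_j=\{g-g':g\in\Gcal_j,\ g'\in\Gcal_{j-1}\}\cup\{0\},\qquad\lambda_j=\tfrac12\,2^{j/2}\sqrt{d/T}\le\tfrac12 .
\]
Then $\ln|\Dcal_j|\le Cd(j+1)$. Each $\Delta\in\Dcal_j$ starts with weight $1$.

In round $t$, let $s^j_t$ be the weighted mean of $\Delta_t$ over $\Dcal_j$, and let $s_t=\sum_js^j_t$. Predict $1$ with probability $s_t$ clipped to $[0,1]$. On seeing $y_t$, set $\epsilon_t=\operatorname{sign}(s_t-y_t)$, and multiply the weight of each $\Delta\in\Dcal_j$ by $1-\lambda_j\epsilon_t\Delta_t$.

\paragraph{Regret against a chain.} In round $t$, the total weight at level $j$ is multiplied by $1-\lambda_j\epsilon_ts^j_t$. Compare the final total with the final weight of one increment, using $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$. For every $\Delta\in\Dcal_j$, this gives
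\begin{equation}\label{eq:prod}
\sum_t\epsilon_t(s^j_t-\Delta_t)\le\frac{\ln|\Dcal_j|}{\lambda_j}+\lambda_j\sum_t\Delta_t^2 .
\end{equation}
The probability of a mistake in round $t$ is at most $|s_t-y_t|$. By convexity, for any level $k$,
\[
|s_t-y_t|\le|g^k_t-y_t|+\epsilon_t(s_t-g^k_t).
\]
Apply \eqref{eq:prod} with $\Delta=g^j-g^{j-1}$ for $j\le k$, and with $\Delta=0$ for $j>k$. Writing $\delta_j=|\{t:g^j_t\ne h(x_t)\}|$, we get
\begin{equation}\label{eq:chain}
\sum_t|s_t-y_t|\le\loss(g^k)+\sum_{j=0}^J\frac{\ln|\Dcal_j|}{\lambda_j}+\lambda_0T+\sum_{j=1}^k\lambda_j(\delta_j+\delta_{j-1}).
\end{equation}
This holds for every outcome of the shuffle and the sampling coins, and for all $0\le k\le J$ at once.

\paragraph{Where to stop the chain.} In a round where $g^j$ and $h$ disagree, exactly one of them errs. By Lemma~\ref{lem:subsample}, it can be $g^j$ only if the round lies in $B_j$. Hence
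\[
\loss(g^j)-\loss(h)\le2|B_j|-\delta_j .
\]
Let $k$ be the first level with $\delta_k>4|B_k|$, or $J$ if there is none. For $j<k$ we have $\delta_j\le4|B_j|$. Since $\lambda_{j+1}=\sqrt2\lambda_j$ and $\lambda_k\le1/2$, the last sum in \eqref{eq:chain} is at most
\[
10\sum_{j=0}^J\lambda_j|B_j|+\delta_k/2 .
\]
Moreover,
\[
\loss(g^k)-\loss(h)+\delta_k/2\le2|B_k|-\delta_k/2\le2|B_J|,
\]
because the middle expression is negative unless $k=J$. The expected regret is therefore at most
\begin{align*}
&\sum_{j=0}^J\frac{Cd(j+1)}{\lambda_j}+\lambda_0T+10\sum_{j=0}^J\lambda_j\E|B_j|+2\E|B_J|\\
&\qquad\le C\sqrt{dT}\sum_{j\ge0}(j+1)2^{-j/2}+CT2^{-J}.
\end{align*}
Since $2^{-J}<2\sqrt{d/T}$, this is at most $C\sqrt{dT}$. \qed

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

We need to compete with the best expert in hindsight against an adaptive adversary. Implicit exploration \cite{Neu} achieves this, and we include the short argument.

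\begin{lemma}\label{lem:ix}
For $N\ge2$ binary experts, there is an apple tasting learner such that, against any adaptive adversary,
\[
\E\Bigl[\sum_t\one\{\hat y_t\ne y_t\}-\min_g\loss(g)\Bigr]\le10\sqrt{T\ln N}.
\]
\end{lemma}

\begin{proof}
Let $\ell_t(0)=1/2$ and $\ell_t(1)=1-y_t$. The learner always knows $\ell_t(\hat y_t)$. Also $\one\{a\ne y_t\}=2\ell_t(a)+y_t-1$, so the regret is twice the regret for the losses $\ell_t$.

Run exponential weights with rate $\gamma>0$. Let $p_t(a)$ be the fraction of the weight on experts that output $a$, draw $\hat y_t\sim p_t$, and update with the estimates
\[
\hat\ell_t(a)=\frac{\ell_t(a)\one\{\hat y_t=a\}}{p_t(a)+\gamma}.
\]
The usual bound for nonnegative losses gives, for every expert $g$,
\[
\sum_{t,a}p_t(a)\hat\ell_t(a)\le\sum_t\hat\ell_t(g_t)+\frac{\ln N}\gamma+\frac\gamma2\sum_{t,a}p_t(a)\hat\ell_t(a)^2 .
\]
We have $\ell_t(\hat y_t)=\sum_a(p_t(a)+\gamma)\hat\ell_t(a)$, as well as $p_t(a)\hat\ell_t(a)\le1$ and $\E\hat\ell_t(a)\le1$. Hence
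\[
\E\sum_t\ell_t(\hat y_t)\le\E\min_g\sum_t\hat\ell_t(g_t)+\frac{\ln N}\gamma+3\gamma T .
\]
The inequality $v/(1+v)\le\ln(1+v)$ gives
\[
e^{\gamma\hat\ell_t(g_t)}\le1+\frac{\gamma\ell_t(g_t)\one\{\hat y_t=g_t\}}{p_t(g_t)},
\]
and the right side has conditional mean at most $e^{\gamma\ell_t(g_t)}$. It follows that
\[
\E\max_g\sum_t\bigl(\hat\ell_t(g_t)-\ell_t(g_t)\bigr)\le\frac{\ln N}\gamma .
\]
The regret for $\ell_t$ is thus at most $2(\ln N)/\gamma+3\gamma T$. For the best $\gamma$, this is less than $5\sqrt{T\ln N}$.
\end{proof}

\paragraph{Part (i).} Use the bracket of Theorem~\ref{thm:bracket}(i). Suppose $f$ is sound for $h$, and let $a$ be the more frequent label outside $I$. Then
\[
\loss(f^a)\le\loss(h)+|\{t\in I:f_t=\bot\}|+k .
\]
The maximum over $h$ in the definition of slack is inside the expectation, so we may take $h$ to be the best hypothesis in hindsight. Applying Lemma~\ref{lem:ix} to $\overline\Fcal$ finishes the proof.

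\paragraph{Part (ii).} Set
\[
\eta=\tfrac13\sqrt{d/T},\qquad v=\lceil36(T/d)^3/\sigma^2\rceil,\qquad n=dv .
\]
Let $w_1,\dots,w_n$ be i.i.d.\ from $\mu$, and let $S_j=\{w_1,\dots,w_j\}$. Use the volume \eqref{eq:volume} for $S=S_j$, with $j$ uniform on $\{0,\dots,n-1\}$. By the Sauer--Shelah lemma, it has bound $\Phi=(ev)^d$. Since $c\le\log_2(1+c)$ on $[0,1]$, every nonempty $V$ satisfies
\[
\E_{x\sim\mu}\E_S\,c(V,S,x)\le\frac1n\,\E\sum_{j=0}^{n-1}\log_2\frac{\Pi(V,S_{j+1})}{\Pi(V,S_j)}\le\frac{\log_2(ev)}v\le\frac2{\sqrt v}.
\]
By \eqref{eq:ambiguous} and Markov's inequality, the set of instances that are ambiguous for $V$ has $\mu$-measure at most $2/(\eta\sqrt v)\le\sigma d/T$.

Apply Lemma~\ref{lem:experts} with $r=2$. It gives $N\le\Phi^2e^d$ experts, so $\ln N\le Cd\ln(eT/(d\sigma))$. The state of each expert is determined by the history. So in each round, the conditional probability that it abstains while $y_t=b$ is at most $d/T$. If $Z_f$ counts such rounds, then $\E e^{Z_f}\le e^{2d}$, and hence
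\[
\E\max_fZ_f\le\ln N+2d .
\]
Every $h$ has a sound expert $f$, for which $\loss(f^{1-b})\le\loss(h)+Z_f$. By Lemma~\ref{lem:ix}, the regret is at most
\[
10\sqrt{T\ln(2N)}+\ln N+2d .
\]
This is the stated bound when $\ln N\le T$. Otherwise the stated bound exceeds $T$ for a suitable $C$, and holds trivially. \qed

\end{document}
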